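# Learning Types in Reputation Games with Strategic Imitators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by firms whose quality is visible only through noisy reviews, we ask how long a strategic long-run player can be mistaken for a committed one. Cripps, Mailath and Samuelson proved in 2004 that such a reputation disappears in every Nash equilibrium, but their argument gives no rate. We determine the worst-case rate under public monitoring. If the player has discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, her expected reputation after $t$ rounds decays as $\exp(-\Theta(\min\{t/H,\ H+t/H^{3/2}\}))$. In particular, it is lost within $O(H)$ rounds, while she still cares about her payoffs. For pure commitment actions, the $O(H)$ lifetime also holds under private monitoring. Along the way we show that a patient player earns strictly more than her commitment payoff in every equilibrium.

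## 1 Introduction

A firm that serves a stream of one-time customers is tempted to cut quality on every sale. Customers do not observe its effort, but they read reviews, which are noisy signals of it. Suppose they assign some probability to the firm being *committed* to high quality. This probability is the firm's *reputation*, and a *strategic* firm may imitate the committed one in order to keep it.

Two theorems describe this model. Fudenberg and Levine [8, 9] showed that a sufficiently patient strategic player earns, in every equilibrium, nearly as much as she would if she were known to be committed. Cripps, Mailath and Samuelson [4] showed that under noisy monitoring her reputation nevertheless converges to zero.

The theorems are compatible because they take different limits. The first concerns the player's horizon, roughly the first $H=1/(1-\gamma)$ rounds, as $\gamma\to1$. The second fixes $\gamma$ and lets time grow. This leaves open how long a reputation lasts. If it can last much longer than $H$ rounds, its eventual loss has almost no weight in the player's payoff. The proof in [4] rests on martingale convergence and does not decide the question, and we know of no later general bound.

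In this paper we answer it with an idea from repeated auctions. Amin, Rostamizadeh and Syed [2] study a buyer who pretends to have a low value, and show that her horizon governs how long the pretense can pay. One of their tools turns a lower bound on *discounted* continuation payoffs, valid in every round, into a lower bound on the *undiscounted* payoff [2, Lemma 4].

Their seller commits to a pricing algorithm, whereas our customers may reward and punish the firm in any way that equilibrium allows. Bayes' rule still supplies the lower bound that we need. While the firm has any appreciable reputation, its continuation payoff exceeds the commitment payoff by a constant per round. Its undiscounted payoff must then do the same, up to a total of $O(H)$. But a firm can collect this premium only by behaving differently from the committed type, and this reveals it.

**Summary of results:** In Section 4 we consider public monitoring. In every Nash equilibrium the expected reputation is $O(e^{-c\Psi})$, where
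$$\Psi(t,H)=\min\Big\{\frac tH,\ H+\frac{t}{H^{3/2}}\Big\}.$$
The reputation falls to $e^{-cH}$ within $O(H)$ rounds in expectation, and almost surely it decays at exponential rate $\Omega(1/H)$. In Section 5 we extend the $O(H)$ lifetime to private monitoring when the commitment action is pure. In Section 6 we give a $3\times3$ game in which these rates are attained. The three regimes of $\Psi$ are therefore real: the worst-case exponent grows like $t/H$ until round $H^2$, stays of order $H$ until round $H^{5/2}$, and then grows like $t/H^{3/2}$.

## 2 Related work

The closest work is that of Cripps, Mailath and Samuelson. They prove almost sure disappearance with public signals [4] and with private signals [5]. For fixed $\gamma$, they also show in [4] that convergence is uniform over equilibria, with no explicit bound on the time. Their results cover some cases that ours do not, such as long-lived uninformed players. Bénabou and Laroque [3] found the phenomenon earlier in a model of market manipulation, and Faingold and Sannikov [7] characterize reputation dynamics in continuous time. Li and Pei [13] study discounted action frequencies under perfect monitoring. See [14] for a survey.

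Gossner [10] derived the Fudenberg–Levine payoff bound from the chain rule for relative entropy. Ekmekci, Gossner and Wilson [6] use an entropy budget that grows with time to handle types that are occasionally replaced. Our Lemma 1 is Gossner's argument, applied to an action close to the commitment action but different from it.

The use of a discounted horizon to limit deception [2] has been developed for Stackelberg games [11] and for pricing with menus [15]. In those papers the learner commits to an algorithm, while ours are Bayesian players in equilibrium.

Finally, our equilibria are built from promised payoffs in the manner of Abreu, Pearce and Stacchetti [1]. Noisy incentives force promised payoffs to fluctuate on the scale $\sqrt H$. This effect also underlies the convergence rates for equilibrium payoff sets found by Hörner and Takahashi [12].

## 3 Preliminaries and Model

In each round $t=0,1,\dots$, a long-run player (she) chooses $a_t\in A$ and a new short-run player (he) simultaneously chooses $b_t\in B$. Both players' expected stage payoffs are functions of $(a_t,b_t)$, and hers is denoted $u$. Two signals $(y_t,y'_t)$ are then drawn from a distribution that depends on $(a_t,b_t)$. We write $\rho(\cdot\mid a,b)$ for the law of $y_t$. All sets are finite, and $u$ and $\rho$ are extended linearly to mixed actions.

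The short-run player in round $t$ observes $h_t=(y_0,\dots,y_{t-1})$. The signal $y_t$ may include $b_t$. The long-run player observes her own past actions and $y'_0,\dots,y'_{t-1}$. Monitoring is *public* if $y'_t=y_t$, and *private* in general.

With probability $\mu_0\in(0,1)$ the long-run player is committed, and plays the mixed action $\alpha^*$ independently in every round. Otherwise she is strategic, and maximizes the expectation of $\sum_t\gamma^tu(a_t,b_t)$, where $\gamma\in(0,1)$. Her *horizon* is $H=1/(1-\gamma)$. In a Nash equilibrium her strategy is optimal, and each short-run player best responds at every history of positive probability.

We make the following assumptions, which are versions of those in [4].

* **(A1) Noise.** For each $b$, the support of $\rho(\cdot\mid a,b)$ does not depend on $a$.
* **(A2) Identification.** For each mixed action $\beta$, the vectors $\rho(\cdot\mid a,\beta)$, $a\in A$, are linearly independent.
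* **(A3) Temptation.** The short-run player has a unique best response $b^*$ to $\alpha^*$, and $\alpha^*$ is not a best response to $b^*$.

By (A1), the set of histories $h_t$ of positive probability does not depend on the long-run player's strategy. We consider only these histories.

Fix an equilibrium. Unless stated otherwise, $\Pr$ and $E$ are conditional on the long-run player being strategic. Her *reputation* $\mu_t$ is the posterior probability of commitment given $h_t$. Let $\alpha_t$ be the law of the strategic type's action given $h_t$, and let $\beta_t$ be the short-run player's mixed action. Thus $\beta_t$ is a best response to the forecast
$$f_t=\mu_t\alpha^*+(1-\mu_t)\alpha_t.$$
We measure her departure from the commitment action by $d_t=\|\alpha_t-\alpha^*\|$, in the $\ell_1$ norm.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the stage game and $\alpha^*$, and never on $\gamma$, $t$ or the equilibrium. They depend on $\mu_0$ only where we say so.

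We record a few elementary facts. Let $\kappa$ be the smallest positive entry of $\rho$, and let $L=\log(1/\kappa)$. By (A1), for all mixed actions,
$$\rho(y\mid\alpha,\beta)\ge\kappa\,\rho(y\mid\alpha',\beta).\tag{1}$$
Let $\mathrm{KL}_\beta(\alpha,\alpha')$ be the relative entropy of $\rho(\cdot\mid\alpha,\beta)$ with respect to $\rho(\cdot\mid\alpha',\beta)$. Then
$$c_1\|\alpha-\alpha'\|^2\le \mathrm{KL}_\beta(\alpha,\alpha')\le C_1\|\alpha-\alpha'\|^2.\tag{2}$$
The first inequality follows from Pinsker's inequality, (A2) and compactness. The second holds with $C_1=\kappa^{-2}$, by (1) and the fact that relative entropy is at most the $\chi^2$ divergence.

Let $\ell_t=\log\frac{1-\mu_t}{\mu_t}$. By Bayes' rule, $\ell_{t+1}-\ell_t=\log\frac{\rho(y_t\mid\alpha_t,\beta_t)}{\rho(y_t\mid\alpha^*,\beta_t)}$. Hence the odds $e^{-\ell_t}$ form a martingale, and
$$|\ell_{t+1}-\ell_t|\le L,\qquad c_1d_t^2\le E[\ell_{t+1}-\ell_t\mid h_t]\le C_1d_t^2.\tag{3}$$

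For the upper bounds, normalize payoffs so that $u(\alpha^*,b^*)=0$ and $|u|\le1$. Let $a^\circ$ be a best response to $b^*$, and let $g=u(a^\circ,b^*)>0$. Fix $\epsilon\in(0,g/2]$ such that $b^*$ is the unique best response to every mixed action within distance $2\epsilon$ of $\alpha^*$. Write $u_t=u(\alpha_t,\beta_t)$. If $d_t\le\epsilon$, then $\beta_t=b^*$ and $|u_t|\le d_t$. So in all cases
$$|u_t|\le d_t/\epsilon.\tag{4}$$

## 4 Public Monitoring Setting

In this section we bound the reputation under public monitoring. The proofs of the lemmas are in Appendix A. The first lemma and its corollary also hold under private monitoring.

**Lemma 1.** *There are constants $c_0,C_0>0$ and a mixed action $\alpha$ with the following property. In any equilibrium, and after any complete history of rounds $0,\dots,t-1$, playing $\alpha$ forever gives the long-run player an expected continuation payoff, discounted to round $t$, of at least*
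$$c_0H-C_0\log(1/\mu_t).$$

The action $\alpha$ yields to temptation with a small probability $\eta$. This gains order $\eta$ per round but produces evidence only at rate $O(\eta^2)$. So apart from an initial cost of order $\log(1/\mu_t)$, it can be punished in only an $O(\eta^2)$ fraction of rounds. Taking $t=0$ gives the following.

**Corollary 1.** *In every Nash equilibrium, the strategic type's average discounted payoff is at least $u(\alpha^*,b^*)+c_0-C_0\log(1/\mu_0)/H$.*

For this type space, the lower bounds of [9, 10] tend to $u(\alpha^*,b^*)$ as $H\to\infty$. Our argument depends on the additional term $c_0$.

Now let monitoring be public. The short-run players' behavior depends only on $h_t$, so the long-run player's optimal continuation payoff is a function $V_t=V(h_t)$ with $|V_t|\le H$. It satisfies
$$V(h_t)=\max_a\Big\{u(a,\beta_t)+\gamma\sum_y\rho(y\mid a,\beta_t)V(h_t,y)\Big\}.\tag{5}$$
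An optimal strategy almost surely uses only maximizing actions. Hence $V_t=u_t+\gamma E[V_{t+1}\mid h_t]$, or equivalently
$$E[V_{t+1}\mid h_t]-V_t=\frac1H E[V_{t+1}\mid h_t]-u_t.\tag{6}$$

Summing (6) over rounds is our form of the comparison between discounted and undiscounted payoffs in [2]. While the player imitates, $u_t$ is near zero. While she has a reputation, Lemma 1 keeps $V_{t+1}/H$ above a positive constant. So $V_t$ rises by a constant per round on average, and this cannot continue for more than $O(H)$ rounds.

Lemma 1 stops being useful once the reputation is exponentially small in $H$. However, imitation still requires incentives, so $V_t$ must respond to the signals. It therefore diffuses away from zero, and (6) then pushes it further out. The next lemma combines these two effects.

**Lemma 2.** *Let $\phi(v)=\sqrt{H(H+v^2)}$. At every history,*
$$E[\phi(V_{t+1})\mid h_t]-\phi(V_t)\ge c-CHd_t^2.$$

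Since evidence accumulates at a rate of order $d_t^2$, both arguments bound the time needed to reach a given level of evidence.

**Lemma 3.** *There is a constant $c_2>0$ such that the following holds. Fix $h_s$ and $z>\ell_s$, and let $\tau$ be the first round $t\ge s$ with $\ell_t\ge z$. Then*

1. *$E[\tau-s\mid h_s]\le C\big(H^{3/2}+H(z-\ell_s)\big)$;*
2. *if $z\le c_2H$, then $E[\tau-s\mid h_s]\le C(H+z-\ell_s)$.*

We can now prove the main upper bound.

**Theorem 1.** *Under public monitoring, every Nash equilibrium satisfies the following.*

*(a) For all $t$, $\ E[\mu_t]\le C(1-\mu_0)^{-1/2}\,e^{-c\Psi(t,H)}$.*

*(b) The first round with $\mu_t\le e^{-c_2H}$ has expectation at most $C\big(H+\log\frac1{1-\mu_0}\big)$.*

*(c) Almost surely, $\ \limsup_{t\to\infty}\frac1t\log\mu_t\le-c/H$.*

*Proof.* (a) Let $Z_t=e^{-\ell_t/2}$. Then $\mu_t\le Z_t$ and $Z_0\le(1-\mu_0)^{-1/2}$. Since $Z_t^2$ is a martingale, $Z_t$ is a supermartingale.

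Fix $h_s$, and take $z=\ell_s+1$ in Lemma 3. Let $n\ge2E[\tau-s\mid h_s]$ be an integer, and let $X=Z_{\min\{\tau,s+n\}}/Z_s$. Conditional on $h_s$ we have $E[X^2]=1$, and by Markov's inequality $X\le e^{-1/2}$ with probability at least $1/2$. Thus
$$E[X]=1-\tfrac12E[(1-X)^2]\le1-\tfrac14(1-e^{-1/2})^2\le0.97.$$
By optional stopping,
$$E[Z_{s+n}\mid h_s]\le0.97\,Z_s.\tag{7}$$

By Lemma 3, (7) always holds with $n=n_2:=\lceil CH^{3/2}\rceil$. It holds with $n=n_1:=\lceil CH\rceil$ whenever $\ell_s+1\le c_2H$. When this last condition fails, $Z_s\le2e^{-c_2H/2}$. Therefore
$$E[Z_{s+n_1}]\le0.97\,E[Z_s]+2e^{-c_2H/2},\qquad E[Z_{s+n_2}]\le0.97\,E[Z_s].$$
Iterating, and using that $E[Z_s]$ is nonincreasing, gives for all $s\le t$
$$E[Z_s]\le C\big(Z_0e^{-cs/H}+e^{-cH}\big),\qquad E[Z_t]\le Ce^{-c(t-s)/H^{3/2}}E[Z_s].$$
Taking $s=\lfloor t/2\rfloor$ proves (a).

(b) Recall that $\mu_t\le e^{-\ell_t}$. If $\ell_0\ge c_2H$ there is nothing to prove. Otherwise apply part 2 of Lemma 3 with $s=0$ and $z=c_2H$, and use $-\ell_0\le\log\frac1{1-\mu_0}$.

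(c) For fixed $H$, the process $\phi(V_t)$ is bounded and $\ell_t$ has bounded increments. So the martingale parts of both are almost surely $o(t)$. Summing Lemma 2 gives $\liminf_t\frac1t\sum_{s<t}d_s^2\ge c/H$. Then (3) gives $\liminf_t\ell_t/t\ge c/H$. ∎

For a fixed prior and large $H$, part (b) has the right order in every game and every equilibrium, because $\ell_t$ moves by at most $L$ per round.

## 5 Private Monitoring Setting

We next allow the long-run player to be uncertain about what the short-run players have seen. This covers the case in which signals are public but short-run players also privately observe their predecessors' actions. It also covers fully private signals. We place no assumption on her own signal $y'_t$.

The previous argument no longer applies directly. She does not know her reputation, so she cannot deviate on the event that it is still high. When $\alpha^*$ is a pure action, however, she does know how often she has departed from it. We show that a small count guarantees enough reputation, on average, for Lemma 1 to apply. The comparison of discounted and undiscounted payoffs then forces order $H$ departures within $O(H)$ rounds, and a simple statistical test detects them.

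**Theorem 2.** *Suppose $\alpha^*$ is pure. Under private monitoring, every Nash equilibrium satisfies*
$$E[\mu_t]\le C\exp\big(-c\min\{t/H,\ \sqrt H\}\big)\quad\text{for all }t,$$
*where the constants may also depend on $\mu_0$.*

The proof is in Appendix B. For any fixed $\delta\in(0,1/2)$ and all large $H$, the theorem shows that $O(H\log(1/\delta))$ rounds bring the expected reputation below $\delta$. The next section shows that this order cannot be improved.

## 6 Lower Bound

In this section we show that one game attains all the rates in Theorem 1. Both players have actions $\{-1,0,1\}$. The public signal equals $a$ with probability $2/3$, and takes each of the other two values with probability $1/6$. The long-run player's payoff, which we do not normalize, is
$$u(a,b)=a+8b.$$
The short-run player earns $1$ if $a$ and $b$ are both zero or both nonzero, and earns $0$ otherwise. So $b=0$ is a best response when the forecast puts probability at least $1/2$ on $a=0$. Both $b=1$ and $b=-1$ are best responses when it puts at most $1/2$.

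The commitment action is $0$, and $\mu_0=1/2$. Assumptions (A1)–(A3) hold with $b^*=0$. It is convenient to measure evidence by $k_t=\ell_t/\log4$, which starts at zero and moves by at most $1$ per round.

We specify an equilibrium by attaching to each history a pair of mixed actions and a *promise* $w$. By the one-shot deviation principle, it suffices to check three conditions:

* The promises are bounded.
* They satisfy (5), with the maximum attained by the prescribed actions.
* The short-run players best respond.

Consequently, at any history we may switch to any other equilibrium with the same belief and the same promise.

### 6.1 Separating Equilibria

We first need a range of equilibria to which play can switch when imitation ends. In all of them the strategic type plays $a=1$ forever. They differ in how the short-run players mix between $1$ and $-1$. The proof is in Appendix C.

**Lemma 4.** *Let $H\ge2$. Starting from evidence $k\ge0$, every promise $w$ with $|w-H|\le H/128$ is delivered by some equilibrium. Starting from $k\ge16H$, so is every promise with $|w|\le6H$. There is also an equilibrium in which the strategic type always plays $1$ and the promise is always $H$.*

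We say that play *exits* when it switches to an equilibrium from Lemma 4.

### 6.2 Imitating Equilibria

Let $\zeta(0)=1$ and $\zeta(\pm1)=-2$. Then
$$E[2y\mid a]=a,\qquad E[\zeta(y)\mid a=0]=0,\qquad E[\zeta(y)\mid a=\pm1]<0.$$
In a round with $b=0$, we update the promise by
$$w'=\frac{w-2y+\lambda\zeta(y)}{\gamma},\qquad\lambda\ge0.\tag{8}$$
Action $a$ then yields $a+\gamma E[w'\mid a]=w+\lambda E[\zeta(y)\mid a]$. So $a=0$ is optimal and delivers the promise. If $\lambda=0$, every action does.

**Theorem 3.** *In the game above, for all sufficiently large $H$, there are Nash equilibria with each of the following properties.*

*(a) $E[\mu_t]\ge\frac12e^{-Ct/H}$ for all $t$.*

*(b) $E[\mu_t]\ge e^{-C(H+t/H^{3/2})}$ for all $t$.*

*(c) With positive probability, $\liminf_{t\to\infty}\frac1t\log\mu_t\ge-C/H$.*

*In particular, the supremum of $E[\mu_t]$ over equilibria is at least $\frac12e^{-C\Psi(t,H)}$.*

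*Proof.* Throughout, $H$ is large, and in particular $\gamma\ge0.9$.

Parts (a) and (b) use a *pooling phase* with a center $w^\circ\in\{0,H\}$ and a radius $R\le H$. In this phase $a=b=0$, so the reputation does not change. Write $x=w-w^\circ$, and use (8) with
$$\lambda=\begin{cases}0&|x|\le R,\\ x/2&x>R,\\ |x|&x<-R.\end{cases}$$
The new offset is $x'=(x+\lambda\zeta(y)-2y+w^\circ/H)/\gamma$.

Call a round *quiet* if $|x|\le R$, and a *gamble* otherwise. In a quiet round $|x'-x|\le5$. In a gamble, let $q=3/2$ if $x>0$ and $q=3$ if $x<0$. Then $x+\lambda\zeta(y)$ equals $qx$ with probability $1/q$, and equals zero otherwise. We call the second outcome a *reset*. It has probability at least $1/3$ and leaves $|x'|\le4$.

(a) Start a pooling phase in round $0$ with $w=w^\circ=H$ and $R=H/512$. Exit after the first gamble that does not reset. At that point
$$|x'|\le\frac{3(R+5)+3}{\gamma}\le\frac H{128},$$
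so Lemma 4 applies. Each gamble is preceded by at least $(R-4)/5$ consecutive quiet rounds. Hence pooling continues until round $t$ with probability at least $3^{-5t/(R-4)}$, and on this event $\mu_t=1/2$.

(b) Let $M=\lceil16H\rceil+2$. Begin with the equilibrium of Lemma 4 whose promise is always $H$. With probability $(2/3)^M$ the first $M$ signals all equal $1$. Call this event *entry*. On entry we have $k=M$ and $\mu=1/(1+4^M)$.

On entry, switch to a pooling phase with $w^\circ=0$, $R=\sqrt H$ and initial promise $H$. Exit as soon as $|x|>H$. The promise is then at most $(3H+2)/\gamma\le6H$ in absolute value, so Lemma 4 applies. The first round of the phase is a gamble, which resets with probability $1/3$. We condition on this and bound the probability of a later exit.

Each later run of gambles starts with $\sqrt H<|x|\le\sqrt H+5$. A gamble that does not reset preserves the sign of $x$, and hence $q$, and satisfies
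$$|x'|\ge\tfrac54|x|,\qquad |x'|+4\le\frac q\gamma(|x|+4).$$
By the first inequality, a run has length $j=O(\log H)$. By the second, it ends in an exit only if
$$q^j\ge\frac{\gamma^jH}{\sqrt H+9}\ge\frac{\sqrt H}4.$$
Since $j$ consecutive gambles avoid a reset with probability $q^{-j}$, each run ends in an exit with probability at most $4/\sqrt H$.

Runs are also infrequent. Let $n=\lfloor H/20\rfloor$, and let $x_j$ be the offset $j$ rounds after a reset. Until the next gamble, $\gamma^jx_j$ is a martingale that starts in $[-4,4]$ and has increments of variance at most $4/3$. Also $\gamma^{2n}\ge0.9$. By Kolmogorov's inequality, the offset leaves $[-R,R]$ within $n$ steps with probability at most
$$\frac{16+4n/3}{0.9H}\le\frac12.$$

It follows that, starting from any quiet round, the next $n$ quiet rounds trigger at most $2$ runs in expectation. They therefore lead to an exit with probability at most $8/\sqrt H$. Dividing the quiet rounds into blocks of $n$ gives
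$$E[\mu_t]\ge\Big(\frac23\Big)^M\cdot\frac1{1+4^M}\cdot\frac13\Big(1-\frac8{\sqrt H}\Big)^{\lceil t/n\rceil}\ge e^{-C(H+t/H^{3/2})}.$$

(c) Use the same entry event, and from $w=H$ proceed as follows.

* If $k<16H+1$, exit.
* Otherwise, if $|w|\le H/4$, the strategic type plays $\operatorname{sign}(w)$ with probability $2|w|/H$ and plays $0$ otherwise. The short-run player plays $0$, and the promise follows (8) with $\lambda=0$.
* Otherwise she plays $1$ and he plays $\operatorname{sign}(w)$. The promise becomes $w'=(w-1-8\operatorname{sign}(w))/\gamma$ after every signal.

In the second case all her actions are optimal, and the forecast puts probability at least $1/2$ on $0$. In the third case $a=1$ is optimal, and the forecast puts probability $\mu<1/2$ on $0$. So both players best respond.

In the second case $|w'|\le H/4+5$, the variance of $w'$ is at most $5$, and
$$|E[w']|=\frac{(1-2/H)|w|}{\gamma}\le\gamma|w|.$$
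In the third case $|w|\le H$ implies $|w'|\le(|w|-7)/\gamma\le\gamma|w|$. Thus $|w|\le H$ throughout, and Lemma 4 applies at an exit, where $k\ge16H$. In both cases
$$E[w_{t+1}^2\mid h_t]\le w_t^2-w_t^2/H+5,\qquad d_t\le8|w_t|/H.\tag{9}$$

An exit requires the martingale $4^{-k_t}$ to grow by a factor of $4$ after entry, which has probability at most $1/4$. Consider the event that there is entry and no exit. By (9) and the strong law for martingales with bounded increments, almost surely on this event the long-run average of $w_t^2$ is at most $5H$. The long-run average of $d_t^2$ is then at most $320/H$. Now (3) gives $\limsup_t\ell_t/t\le C/H$, which proves (c). ∎

## 7 Conclusion

We have determined how slowly a false reputation can disappear under public monitoring, up to constants in the exponent. A reputation is worth strictly more than the commitment payoff, and collecting the difference uses it up within a constant number of horizons.

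Some questions remain. Under private monitoring, our bound requires a pure commitment action and stops improving at $e^{-c\sqrt H}$. Also, our lower bounds concern the worst case over games, and the example uses the short-run players' indifference between two actions. It would be useful to characterize the games in which reputations last for order $H$ rounds.

## References

[1] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58, 1990.

[2] K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

[3] R. Bénabou and G. Laroque. Using privileged information to manipulate markets: Insiders, gurus, and credibility. *Quarterly Journal of Economics*, 107, 1992.

[4] M. Cripps, G. Mailath and L. Samuelson. Imperfect monitoring and impermanent reputations. *Econometrica*, 72, 2004.

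[5] M. Cripps, G. Mailath and L. Samuelson. Disappearing private reputations in long-run relationships. *Journal of Economic Theory*, 134, 2007.

[6] M. Ekmekci, O. Gossner and A. Wilson. Impermanent types and permanent reputations. *Journal of Economic Theory*, 147, 2012.

[7] E. Faingold and Y. Sannikov. Reputation in continuous-time games. *Econometrica*, 79, 2011.

[8] D. Fudenberg and D. Levine. Reputation and equilibrium selection in games with a patient player. *Econometrica*, 57, 1989.

[9] D. Fudenberg and D. Levine. Maintaining a reputation when strategies are imperfectly observed. *Review of Economic Studies*, 59, 1992.

[10] O. Gossner. Simple bounds on the value of a reputation. *Econometrica*, 79, 2011.

[11] N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022. arXiv:2208.09407.

[12] J. Hörner and S. Takahashi. How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory*, 165, 2016.

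[13] Y. Li and H. Pei. Equilibrium behaviors in repeated games. *Journal of Economic Theory*, 193, 2021.

[14] G. Mailath and L. Samuelson. *Repeated Games and Reputations*. Oxford University Press, 2006.

[15] S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.

## A Upper Bound under Public Monitoring

### A.1 Proof of Lemma 1

Let $m_s=\log(1/\mu_s)\ge0$, and let $\mathcal G_s$ denote the complete history before round $s$. The short-run players update according to the equilibrium, so
$$m_{s+1}-m_s=\log\frac{\rho(y_s\mid f_s,\beta_s)}{\rho(y_s\mid\alpha^*,\beta_s)},$$
which is at most $L$ in absolute value. If the long-run player actually plays $\alpha$ in round $s$, the conditional mean of this increment is
$$\mathrm{KL}_{\beta_s}(\alpha,\alpha^*)-\mathrm{KL}_{\beta_s}(\alpha,f_s).\tag{10}$$

Let $\alpha=(1-\eta)\alpha^*+\eta a^\circ$ with $0<\eta\le\epsilon/2$, so that $\|\alpha-\alpha^*\|\le2\eta\le\epsilon$. In this proof, expectations are conditional on $\mathcal G_t$ and on her playing $\alpha$ from round $t$ on. By (A1), the short-run players still best respond to $f_s$ at every history that is reached.

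If $\beta_s\ne b^*$, then $\|f_s-\alpha^*\|>2\epsilon$, and hence $\|f_s-\alpha\|>\epsilon$. By (2) and (10),
$$E[m_{s+1}-m_s]\le4C_1\eta^2-c_1\epsilon^2\Pr[\beta_s\ne b^*].$$
Summation by parts gives
$$\sum_{s\ge t}\gamma^{s-t}(m_{s+1}-m_s)=-m_t+(1-\gamma)\sum_{s\ge t}\gamma^{s-t}m_{s+1}\ge-m_t.$$
Therefore
$$\sum_{s\ge t}\gamma^{s-t}\Pr[\beta_s\ne b^*]\le\frac{m_t+4C_1\eta^2H}{c_1\epsilon^2}.$$

Her expected stage payoff is $\eta g$ when $\beta_s=b^*$, and is at least $\eta g-2$ otherwise. So her continuation payoff is at least
$$\Big(\eta g-\frac{8C_1\eta^2}{c_1\epsilon^2}\Big)H-\frac{2m_t}{c_1\epsilon^2}.$$
Choose $\eta$ small enough that $8C_1\eta\le c_1\epsilon^2g/2$. The lemma follows with $c_0=\eta g/2$ and $C_0=2/(c_1\epsilon^2)$. ∎

### A.2 Proof of Lemma 2

The function $\phi$ is convex and $\sqrt H$-Lipschitz. Its second derivative $\phi''(v)=H^{3/2}(H+v^2)^{-3/2}$ is at least $5^{-3/2}$ for $|v|\le2\sqrt H$.

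Let $\bar v=E[V_{t+1}\mid h_t]$, so that $V_t=u_t+\gamma\bar v$. By (4),
$$E[\phi(V_{t+1})\mid h_t]-\phi(V_t)\ge J_1+J_2-\sqrt H\,d_t/\epsilon,$$
where
$$J_1=E[\phi(V_{t+1})\mid h_t]-\phi(\bar v),\qquad J_2=\phi(\bar v)-\phi(\gamma\bar v).$$
Both terms are nonnegative. We claim that $J_1+J_2\ge c_3:=\kappa g^2/(8\cdot5^{3/2})$ whenever $d_t\le\epsilon$.

First suppose $|\bar v|\ge\sqrt H$. Since $1-\gamma^2\ge1/H$,
$$J_2=\frac{\sqrt H(1-\gamma^2)\bar v^2}{\sqrt{H+\bar v^2}+\sqrt{H+\gamma^2\bar v^2}}\ge\frac{|\bar v|}{2\sqrt{2H}}\ge\frac1{2\sqrt2}\ge c_3.$$

Now suppose $|\bar v|<\sqrt H$. Since $d_t\le\epsilon$, we have $\beta_t=b^*$ and $u_t\le g/2$. Applying (5) to $a^\circ$ gives
$$u_t+\gamma\bar v\ge g+\gamma\sum_y\rho(y\mid a^\circ,b^*)V(h_t,y).$$
So some signal $y$ in the support satisfies $V(h_t,y)\le\bar v-g/2$. By (A1), this signal has equilibrium probability at least $\kappa$.

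The function $\phi(v)-\phi(\bar v)-\phi'(\bar v)(v-\bar v)$ is nonnegative, and its conditional mean at $v=V_{t+1}$ is $J_1$. For $v\le\bar v-g/2$ it is at least $\frac12\,5^{-3/2}(g/2)^2$. Hence $J_1\ge c_3$, which proves the claim.

Since $c_3\le1$, we have $J_1+J_2\ge c_3-d_t/\epsilon$ whether or not $d_t\le\epsilon$. The drift is therefore at least
$$c_3-\frac{2\sqrt H\,d_t}{\epsilon}\ge\frac{c_3}2-\frac{2Hd_t^2}{c_3\epsilon^2}.\qquad∎$$

### A.3 Proof of Lemma 3

All expectations are conditional on $h_s$. Let $\tau_n=\min\{\tau,s+n\}$. Then $\ell_{\tau_n}\le z+L$, so (3) and optional stopping give
$$E\Big[\sum_{s\le t<\tau_n}d_t^2\Big]\le\frac{z-\ell_s+L}{c_1}.\tag{11}$$

For part 1, note that $0\le\phi(V_t)\le\sqrt2H^{3/2}$. Summing Lemma 2 up to $\tau_n$ and using (11),
$$c\,E[\tau_n-s]\le\sqrt2H^{3/2}+CH(z-\ell_s+L).$$
Letting $n\to\infty$ proves part 1.

For part 2, let $c_2=c_0/(4C_0)$ and $H_0=4C_0(L+1)/c_0$. If $H\le H_0$, the claim follows from part 1. Otherwise, for $s\le t<\tau$,
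$$\log(1/\mu_{t+1})=\log(1+e^{\ell_{t+1}})\le c_2H+L+1,$$
so Lemma 1 gives $V_{t+1}\ge c_0H/2$. By (6) and (4), on the event $t<\tau$,
$$E[V_{t+1}\mid h_t]-V_t\ge\frac{c_0}2-\frac{d_t}\epsilon\ge\frac{c_0}4-\frac{d_t^2}{c_0\epsilon^2}.$$
Summing up to $\tau_n$, and using $|V_t|\le H$ and (11),
$$\frac{c_0}4E[\tau_n-s]\le2H+C(z-\ell_s+L).$$
Letting $n\to\infty$ proves part 2. ∎

## B Upper Bound under Private Monitoring

*Proof of Theorem 2.* Write $a^*$ for the pure commitment action, and keep the notation $m_t$ and $\mathcal G_t$ from Appendix A.1. Let
$$n=\Big\lfloor\frac{c_0H}{2C_0(L+2)}\Big\rfloor.$$
We may assume $n\ge\max\{1,\log(1/\mu_0)\}$. Otherwise $H$ is bounded, and the theorem holds for a large enough $C$.

Let $N_t$ count the rounds $s<t$ with $a_s\ne a^*$. Let $Q_t$ be the event $N_t<n$, and let $p_t=\Pr[Q_t]$. These events are decreasing, and the long-run player knows in round $t$ whether $Q_t$ holds. Let $U_t=\sum_{s\ge t}\gamma^{s-t}u(a_s,b_s)$.

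*Step 1: few departures imply a high continuation payoff.* If $a_t=a^*$, the ratio $\mu_t/\mu_{t+1}$ has conditional mean $1$. In any case it is at most $1/\kappa$. So $\kappa^{N_t}/\mu_t$ is a supermartingale with respect to $\mathcal G_t$, and
$$E[1/\mu_t\mid Q_t]\le\frac{\kappa^{-n}}{\mu_0p_t}.$$
If $p_t\ge e^{-n}$, Jensen's inequality gives
$$E[m_t\mid Q_t]\le(L+2)n.\tag{12}$$

Consider the deviation that follows the equilibrium, except that on $Q_t$ it plays the action of Lemma 1 from round $t$ on. This deviation is not profitable. So whenever $p_t\ge e^{-n}$,
$$E[U_t\mathbf 1_{Q_t}]\ge p_t\big(c_0H-C_0(L+2)n\big)\ge p_t\,c_0H/2.\tag{13}$$

*Step 2: departures accumulate quickly.* Fix integers $s\ge0$ and $K\ge1$ with $p_{s+K}\ge e^{-n}$. All sums in this step run over $s\le t<s+K$. Multiply the identity
$$U_t/H=u(a_t,b_t)+\gamma(U_{t+1}-U_t)$$
by $\mathbf 1_{Q_t}$ and sum. The last term telescopes to at most $2H\mathbf 1_{Q_s}$. Using (13), $u(a^*,b^*)=0$ and $|u|\le1$, we obtain
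$$\frac{c_0}2Kp_{s+K}\le2Hp_s+E\sum_t\mathbf 1_{Q_t}\mathbf 1\{a_t\ne a^*\}+E\sum_t\mathbf 1_{Q_t}\mathbf 1\{\beta_t\ne b^*\}.\tag{14}$$

The first expectation on the right is at most $np_s$, by the definition of $Q_t$. For the second, let $c'=c_1\epsilon^2$. By (2), (10) and $m_{t+1}-m_t\le L$,
$$E[m_{t+1}-m_t\mid\mathcal G_t,a_t]\le(L+c')\mathbf 1\{a_t\ne a^*\}-c'\mathbf 1\{\beta_t\ne b^*\}.$$
Also $\sum_t\mathbf 1_{Q_t}(m_{t+1}-m_t)\ge-m_s\mathbf 1_{Q_s}$. Together with (12), this shows that the second expectation in (14) is at most $(2L+2+c')np_s/c'$.

Thus $Kp_{s+K}\le CHp_s$. Choosing $K=\lceil2CH\rceil$ gives $p_{s+K}\le\max\{p_s/2,e^{-n}\}$ for every $s$. Hence
$$p_t\le\max\{2^{-\lfloor t/K\rfloor},e^{-n}\}.\tag{15}$$

*Step 3: the departures are detected.* By (A2), for each $\beta$ there is a function $\chi_\beta$ with
$$\sum_y\rho(y\mid a,\beta)\chi_\beta(y)=\mathbf 1\{a\ne a^*\}\quad\text{for all }a.$$
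The solution of least Euclidean norm is continuous in $\beta$, and hence uniformly bounded.

Let $X_t=\sum_{s<t}\chi_{\beta_s}(y_s)$, which is a function of $h_t$. Under either type, $X_t-N_t$ is a martingale with bounded increments. Under the committed type, whose law we denote $\Pr^*$, we have $N_t=0$. For $t\ge1$, let $\Gamma$ be the event $X_t\ge n/2$. Azuma's inequality gives
$$\Pr\nolimits^*[\Gamma]\le e^{-cn^2/t},\qquad\Pr[\Gamma^c]\le p_t+e^{-cn^2/t}.$$
By Bayes' rule, $E[\mu_t\mathbf 1_\Gamma]\le E[e^{-\ell_t}\mathbf 1_\Gamma]=e^{-\ell_0}\Pr^*[\Gamma]$. Therefore
$$E[\mu_t]\le p_t+(1+e^{-\ell_0})e^{-cn^2/t}.$$

For $t\le H^{3/2}$, both $n$ and $n^2/t$ are at least $ct/H$, so (15) proves the theorem in this range. Finally, $\mu_t$ is a concave function of the martingale $e^{-\ell_t}$, so $E[\mu_t]$ is nonincreasing. The bound at $t=\lfloor H^{3/2}\rfloor$ therefore covers all later rounds. ∎

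## C Lower Bound Proofs

*Proof of Lemma 4.* Let the strategic type always play $1$. Then $k$ changes by $+1$, $-1$ or $0$ after the signals $1$, $0$ or $-1$ respectively. On the equilibrium path, its total change $S_t$ after $t$ rounds is a random walk with $|S_t|\le t$ and $E[S_t]=t/2$. Define
$$r(k)=\min\Big\{1,\frac{\max\{k,0\}}{16H}\Big\},\qquad F(k)=\sum_{t\ge0}\gamma^tE[r(k+S_t)].$$
The function $F$ is nondecreasing and $\frac1{16}$-Lipschitz.

Fix $\theta\in[-1,1]$. The short-run player plays $0$ when $k\le0$. When $k>0$, he mixes between $1$ and $-1$ with mean $\theta r(k)$. These are best responses, because his forecast puts probability $\mu$ on $0$, and $\mu\ge1/2$ exactly when $k\le0$.

The long-run player's continuation payoff is
$$w(k)=H+8\theta F(k),$$
which is bounded by $9H$ in absolute value and is $\frac12$-Lipschitz. A one-round deviation costs at least $1$. The possible next values of $k$ differ by at most $2$, so the deviation gains at most $\gamma$. This is therefore an equilibrium.

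Taking $\theta=0$ gives the constant promise $H$. Varying $\theta$ gives every promise within $8F(k)$ of $H$, so it remains to bound $F$.

For $H\le t\le2H$ we have $\gamma^t\ge1/16$ and
$$E[r(S_t)]\ge\frac{E[S_t]}{16H}\ge\frac1{32}.$$
There are at least $H/2$ such integers $t$. So for $k\ge0$ we have $8F(k)\ge8F(0)\ge H/128$.

For $k\ge16H$ we have $r(k+S_t)\ge1-t/(16H)$. Since $\sum_tt\gamma^t\le H^2$, it follows that $8F(k)\ge7.5H$, and every promise in $[-6H,6H]$ is delivered. ∎
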